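# The number of samples needed to approximate the minimum weight connected dominating set in stochastic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic minimum weight connected dominating set problem, the vertex weights have unknown distributions and must be sampled. This paper relates the number of samples to the expected approximation ratio. Samples are independent, and the weights satisfy a relative second moment bound and a linear lower tail bound. Their means are arbitrary. Let $b$ be the size of the largest inclusion-minimal vertex cut.

For weights that are new better than used in expectation, such as exponential weights, the best ratio attainable with one sample per vertex is exactly $b$ on every graph. With $m$ samples per vertex, the best ratio is of order $b^{1/m}$ up to the integrality gap of the cut relaxation. The gap cannot be dropped, even with unlimited computation. Adaptive sampling removes both obstacles: any $\alpha$-approximation algorithm for known weights yields ratio $(1+\varepsilon)\alpha$ from $O(n/\varepsilon^2)$ samples on $n$ vertices. For $\alpha=1$ this order is optimal in the worst case. The upper bounds hold for every family of feasible sets that is closed under supersets.

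**Keywords:** Connected dominating set; Stochastic graph; Sampling rate; Approximation algorithm

## 1. Introduction

A connected dominating set (CDS) of a graph $G=(V,E)$ is a vertex set that induces a connected subgraph and contains a neighbor of every other vertex. Such sets serve as routing backbones in wireless networks. Finding a minimum weight CDS (MCDS) is NP-hard. For known weights, Guha and Khuller [16] gave a $(1.35+\varepsilon)\ln n$-approximation. Zhou et al. [21] obtained ratio $2H(\Delta)$, where $\Delta$ is the maximum degree and $H$ is the harmonic function. Unit disk graphs admit an approximation scheme [22].

Akbari Torkestani and Meybodi [1] introduced the stochastic MCDS problem, in which the weights are random and their distributions are unknown. Their learning automata repeatedly construct a CDS and sample its vertices. In their experiments, this takes far fewer samples than estimating every weight separately. Their analysis concerns convergence in the limit. It leaves open how many samples a good backbone requires, and how much adaptive sampling can save.

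Hoeksma et al. [17] studied spanning trees with one sample of each exponentially distributed edge weight. They showed that the tree which is optimal for the samples has worst-case ratio equal to the size of the largest bond, and they extended this to matroids. Even-Dar et al. [14] found a nearly best one of $n$ bounded random variables with $O(n\varepsilon^{-2}\ln(1/\delta))$ adaptive samples, which is optimal [19]. Chen et al. treated matroids [7] and general set families [8]; see also [5]. The regret bounds of Audibert et al. [3] give additive guarantees for general families without a logarithmic overhead. These adaptive results concern exact identification or additive error, with a known noise scale. A multiplicative guarantee with unknown scales raises a further difficulty: one underestimated vertex can outweigh the entire optimum.

This paper proves four results for independent samples of *regular* weights (Definition 2.1). The class includes the exponential and discrete distributions used in [1]. Ratios are in expectation, and hidden constants depend only on the regularity constant. Let $b\ge2$ be the size of the largest inclusion-minimal vertex cut, with $b=n$ for a complete graph. Define

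$$
\varphi=\varphi(b,m)=\begin{cases}b^{1/m},& m\le \ln b,\\ \sqrt{(\ln b)/m},& m>\ln b.\end{cases}
$$

1. **One sample per vertex.** For weights that are new better than used in expectation, the best ratio is exactly $b$ on every graph. It is attained in polynomial time.
2. **$m$ samples per vertex.** On every graph, the best ratio lies between $1+\varphi/32$ and $g(1+O(\varphi))$. Here $g$ is the integrality gap of the cut relaxation, which is $O(\ln n)$ in general and $O(1)$ on planar graphs.
3. **The gap is a statistical obstacle.** For every $m$, there are graphs with arbitrarily large $b$ on which $m$ samples per vertex cannot give ratio below $b/32$, whatever the running time. On these graphs, $m$ samples improve on one sample by at most a constant factor.
4. **Adaptive sampling.** Any $\alpha$-approximation algorithm yields ratio $O(\alpha)$ from $3n$ samples, and ratio $(1+\varepsilon)\alpha$ from $O(n/\varepsilon^2)$ samples. For $\alpha=1$, the latter order is optimal on complete graphs.

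The first, second and fourth results hold for every family of feasible sets closed under supersets. The first therefore extends the ratio of [17] from matroids to all such families and beyond exponential weights, and shows that no algorithm does better. For vertex cover it gives ratio 2 from one sample. Under the unique games conjecture, no smaller constant is attainable in polynomial time even with known weights [18].

Several ingredients come from earlier work. Algorithm 1 is the primal–dual method of Bar-Yehuda and Even [4], run on samples. For exponential weights it makes the same random choices as Pitt's algorithm [20]. Algorithm 3 passes optimistic estimates to an approximation algorithm, as in [9], and avoids a union bound in the manner of the index of Audibert and Bubeck [2]. The third result adapts the hypergraph of Dinur et al. [10].

Section 2 gives the definitions, and Section 3 describes the algorithms. Section 4 proves their guarantees. Section 5 proves the lower bounds and compares the sampling methods. Section 6 concludes.

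## 2. Stochastic graphs, and minimal cuts

### 2.1. Stochastic graphs

Let $G$ be connected, with $n\ge2$ vertices. Each vertex $v$ has a nonnegative random weight with unknown mean $\mu_v\in(0,\infty)$. A *sample* is a fresh copy of one vertex weight, and all samples are independent. We write $x(S)=\sum_{v\in S}x_v$ and $x_+=\max(x,0)$.

Let $\Omega$ be the family of CDSs. Fix $S^*\in\Omega$ minimizing $\mu(S)$, and put $\mathrm{OPT}=\mu(S^*)$. The *ratio* of an algorithm with output $S\in\Omega$ is the supremum of $E\mu(S)/\mathrm{OPT}$ over the permitted distributions.

**Definition 2.1.** A weight $W$ with mean $\mu$ is *$\kappa$-regular*, where $\kappa\ge1$, if

$$
EW^2\le2\kappa\mu^2
\quad\text{and}\quad
\mu\Pr[W\le s]\le\kappa\,E\min(W,s)\ \text{ for all }s\ge0. \tag{1}
$$

The second inequality gives $\Pr[W\le t\mu]\le\kappa t$, so $W>0$ almost surely. Throughout, all weights are $\kappa$-regular and $O(\cdot)$ hides a function of $\kappa$ only.

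A weight is *new better than used in expectation* (NBUE) if $E(W-s)_+\le\mu\Pr[W>s]$ for all $s\ge0$. This is the second inequality in (1) with $\kappa=1$. Integrating it over $s$ gives the first, so NBUE weights are 1-regular. They include exponential weights and all weights with increasing hazard rate. The discrete benchmark distributions of [1] are 2-regular.

Some lower tail condition is necessary. Take two adjacent vertices, one of weight 1 and the other equally likely to have weight 1 or $M$. The second moment bound holds with $\kappa=1$. With probability at least $2^{-N}$, the first $N$ samples all equal 1 and do not reveal which vertex is which. Letting $M\to\infty$ shows that no bounded number of samples gives a finite ratio.

### 2.2. Minimal cuts

Every superset of a CDS is a CDS. From now on, $\Omega$ may be any family of subsets of $V$ that is closed under supersets, contains $V$, and excludes $\emptyset$. Its members are called *feasible*.

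A *minimal cut* is an inclusion-minimal set that meets every feasible set. Let $b$ be the largest size of a minimal cut. If $b=1$, there is only one minimal feasible set, so we assume $b\ge2$.

A set $C$ meets every feasible set exactly when $V\setminus C$ is infeasible. Hence a set is feasible exactly when it meets every minimal cut. Given an infeasible $S$, greedy deletion from $V\setminus S$ finds a minimal cut disjoint from $S$ with at most $n$ feasibility tests.

For CDSs of a non-complete graph, the minimal cuts are the inclusion-minimal vertex cuts, as is known [12]. Indeed, a connected set avoiding a vertex cut lies in one component and cannot dominate the others. Conversely, if a nonempty $S$ is not a CDS, then $S$ or some $S\cup\{v\}$ induces a disconnected graph, whose complementary vertex set is a vertex cut. In a complete graph, the only minimal cut is $V$.

For positive costs $X$, the *cut relaxation* is

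$$
\min\Big\{\sum_vX_vz_v:\ z\ge0,\ z(C)\ge1\text{ for every minimal cut }C\Big\}. \tag{2}
$$

Let $g$ be the least number such that every feasible $z$ can be rounded to a random $S\in\Omega$ with $\Pr[v\in S]\le gz_v$ for all $v$. This is the integrality gap of (2); see [6]. Taking $S=\{v:z_v\ge1/b\}$ shows that $g\le b$. For shortest paths and arborescences, with edges as elements, $g=1$.

Ene et al. [11] proved the following. If every vertex cut has capacity at least 1, then a fractional packing of CDSs of value $\Omega(1/\ln n)$ within the vertex capacities can be found in polynomial time. The value is $\Omega(1)$ on planar graphs. Normalizing the packing gives a rounding for CDSs with factor $O(\ln n)$, or $O(1)$ on planar graphs.

## 3. The proposed CDS formation algorithms

None of the three algorithms needs to know $\kappa$ or the scale of the weights. The first samples each vertex once.

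**Algorithm 1**

- *Step 1. Sampling.* Draw one sample $X_v$ of every vertex. Set $S=\emptyset$ and give every vertex load zero.
- *Step 2. CDS formation.* Choose a minimal cut $C$ disjoint from $S$ by a fixed rule depending only on $S$. Raise the loads in $C$ at unit speed until some load equals its sample. Add every such vertex to $S$.
- *Step 3. Stop condition.* Output $S$ if it is feasible. Otherwise repeat Step 2.

Algorithm 1 can lose a factor close to $b$ even when the weights are constant. The second algorithm makes use of more accurate estimates. Its rounding step controls every marginal probability, and so it controls the unknown true cost.

**Algorithm 2**

- *Step 1. Sampling.* Let $X_v$ be the average of $m$ samples of $v$.
- *Step 2. Relaxation.* Compute an optimal solution $z$ of (2).
- *Step 3. CDS formation.* Output a random feasible $S$ with $\Pr[v\in S\mid z]\le gz_v$.

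For CDSs, the separation problem for (2) is a minimum weight vertex cut problem. With the rounding factors of [11], Algorithm 2 therefore runs in polynomial time. As usual, running times treat samples as numbers of polynomial length.

Both algorithms spend equal effort on all vertices. The third follows the pattern of [1] and concentrates its samples on the current backbone. It calls a deterministic $\alpha$-approximation algorithm for known positive weights. Each vertex keeps a *price* $p_v$ computed from its own samples.

**Algorithm 3**

- *Step 1. Initialization.* Draw $m_0$ samples of every vertex and compute its price.
- *Step 2. CDS formation.* At stage $t$, compute an $\alpha$-approximate solution $S_t$ for the current prices.
- *Step 3. Updating a price.* Choose one $v\in S_t$ with probability $p_v/p(S_t)$. Sample it once more and recompute its price.
- *Step 4. Stop condition.* Repeat Steps 2 and 3 for $T$ stages. Output $S_t$ for a uniformly random $t\in\{1,\dots,T\}$.

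This takes exactly $m_0n+T$ samples. Let $p_v(j)$ denote the price of $v$ after $j$ samples. Two rules are used.

- The *mean rule* takes the average of the $j$ samples.
- The *median rule* has a parameter $r\ge4$ and needs $j\ge3$. Let $\ell\in\{1,2,4,\dots\}$ be largest with $3\ell\le j$. Split the first $3\ell$ samples into three equal groups, and let $M_\ell$ be the median of their averages. Set

$$
p_v(j)=\frac{M_\ell}{1+\beta_\ell},\qquad \beta_\ell=r^{1/4}\ell^{-3/4}. \tag{3}
$$

When $m_0=1$, Step 3 instead chooses $v$ with probability

$$
q_v=\frac12\Big(\frac{p_v}{p(S_t)}+\frac1{|S_t|}\Big). \tag{4}
$$

## 4. Approximation results

Let $\xi_m$ denote the average of $m$ samples of one weight, divided by its mean. Appendix A proves the following elementary bounds for $t,u\ge0$:

$$
\Pr[\xi_m\le t]\le(e\kappa t)^m, \tag{5}
$$

$$
\Pr[\xi_m\le1-u]\le e^{-mu^2/(4\kappa)}, \tag{6}
$$

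$$
\min(t,1)\le2\kappa\,E\min(\xi_m,t). \tag{7}
$$

### 4.1. One sample per vertex

**Theorem 1.** *For $\kappa$-regular weights, Algorithm 1 uses $O(n^2)$ feasibility tests and satisfies*

$$
E\mu(S)\le\kappa b\,E\min_{S'\in\Omega}X(S')\le\kappa b\cdot\mathrm{OPT}.
$$

*In particular, its ratio is at most $b$ for NBUE weights.*

**Proof.** Each execution of Step 2 adds a vertex, which gives the number of tests.

Fix $v$ and all samples other than $X_v$. Run the algorithm with $X_v=\infty$, and let $\tau_v$ be the total load that $v$ receives. If this run becomes stuck on the cut $\{v\}$, put $\tau_v=\infty$.

The real run agrees with this run until the load of $v$ reaches $X_v$. At that moment $v$ joins $S$, and it receives no more load. Thus $v\in S$ exactly when $X_v\le\tau_v$, and the final load of $v$ is $\min(X_v,\tau_v)$. Since $\tau_v$ is independent of $X_v$, (1) gives

$$
\mu_v\Pr[v\in S]\le\kappa\,E\min(X_v,\tau_v). \tag{8}
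$$

Let $Y$ be the total time during which loads rise. The sum of all loads is at most $bY$. Every feasible $S'$ meets every chosen cut, so its total load is at least $Y$. That load is also at most $X(S')$. Therefore

$$
\sum_v\min(X_v,\tau_v)\le b\min_{S'\in\Omega}X(S').
$$

Summing (8) proves the first inequality. The second follows from $EX(S^*)=\mathrm{OPT}$. □

### 4.2. Equally many samples per vertex

**Theorem 2.** *For $\kappa$-regular weights and every $m\ge1$, Algorithm 2 has ratio at most $g\,(1+O(\varphi(b,m)))$.*

The proof has two steps. Lemma 1 uses duality to bound the prices at which vertices would enter the solution. Lemma 2 charges the underestimated vertices to these prices. This is why the bound depends on $b$ and not on $n$.

Let $\tau_v$ now be the supremum of those $t>0$ for which some optimum of (2) has $z_v>0$ after $X_v$ is replaced by $t$. Put $\tau_v=0$ if there is no such $t$. Again $\tau_v$ is independent of $X_v$.

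**Lemma 1.** *An optimal $z$ satisfies $z_v\le\mathbf 1\{X_v\le\tau_v\}$ for every $v$. Moreover, $\sum_v\min(X_v,\tau_v)\le bX(S^*)$.*

**Proof.** The costs are positive, so $z_v\le1$. The first claim then follows from the definition of $\tau_v$.

Let $(y_C)$ be an optimal dual solution, and put $L_v=\sum_{C\ni v}y_C\le X_v$. We claim that $\min(X_v,\tau_v)\le L_v$. This is clear if $L_v=X_v$.

If $L_v<X_v$, complementary slackness gives $z_v=0$. Replace $X_v$ by any $t>L_v$. Then $z$ and $y$ remain feasible with equal values, so both remain optimal. The dual constraint of $v$ is still slack, so every primal optimum vanishes at $v$. Hence $\tau_v\le L_v$, which proves the claim.

Finally, $\sum_vL_v\le b\sum_Cy_C\le bX(S^*)$ by weak duality. □

**Lemma 2.** *There are $K\ge1$ and $\theta\ge0$, depending only on $\kappa,b,m$, such that $K+2\kappa\theta b\le1+O(\varphi)$ and*

$$
E\big[(1-K\xi_m)_+\mathbf 1\{\xi_m\le t\}\big]\le\theta\min(t,1)\qquad(0\le t\le\infty). \tag{9}
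$$

**Proof.** Put $u=\sqrt{4\kappa(\ln b)/m}$.

*Case $u>1/2$.* Take $K=e\kappa b^{1/m}$ and $\theta=K/b$. With $t'=\min(t,1/K)$, (5) bounds the left side of (9) by

$$
(e\kappa t')^m\le(e\kappa/K)^mKt'=\theta t'.
$$

Also $K+2\kappa\theta b=O(b^{1/m})$. This is $O(\varphi)$ if $m\le\ln b$. Otherwise $b^{1/m}\le e$ and $\varphi\ge1/(4\sqrt\kappa)$, so it is again $O(\varphi)$.

*Case $u\le1/2$.* Take $K=1/(1-u)\le1+2u$ and $\theta=2e^2\kappa u/b$. Here $u=2\sqrt\kappa\,\varphi$, so $K+2\kappa\theta b\le1+O(\varphi)$. By (6),

$$
E(1-K\xi_m)_+=K\,E(1-u-\xi_m)_+\le2\int_u^\infty e^{-mx^2/(4\kappa)}dx\le\frac{4\kappa}{mub}=\frac{u}{b\ln b}\le\frac{2u}b.
$$

This proves (9) for $t\ge1/(e^2\kappa)$. For smaller $t$, (5) bounds the left side by $e^2\kappa te^{-m}$. Since $m\ge2\ln b$, we have $e^{-m}\le e^{-m/2}/b\le m^{-1/2}/b\le u/b$, and (9) follows. □

**Proof of Theorem 2.** By Lemma 1,

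$$
\mu_vz_v\le KX_vz_v+(\mu_v-KX_v)_+\mathbf 1\{X_v\le\tau_v\}.
$$

Condition on $\tau_v$, and apply (9) and then (7) with $t=\tau_v/\mu_v$. The last term has expectation at most $2\kappa\theta\,E\min(X_v,\tau_v)$. Sum over $v$, using $\sum_vX_vz_v\le X(S^*)$ and Lemma 1. This gives

$$
E\sum_v\mu_vz_v\le(K+2\kappa\theta b)\,\mathrm{OPT}.
$$

Rounding multiplies this bound by at most $g$. □

### 4.3. Adaptive sampling

**Theorem 3.** *Let the weights be $\kappa$-regular, and let $1\le k\le n$ and $r\ge4$ be integers. Given an $\alpha$-approximation algorithm, Algorithm 3 attains:*

*(a) ratio $O(\alpha(n/k)\ln n)$ with $n+k$ samples;*

*(b) ratio $O(\alpha\sqrt{n/k})$ with $2n+k$ samples;*

*(c) ratio $\alpha(1+O(r^{-1/2}))$ with $rn$ samples, and more strongly*

$$
E\big(\mu(S)-\alpha\,\mathrm{OPT}\big)_+=O(r^{-1/2})\,\alpha\,\mathrm{OPT}.
$$

Lemma 3 reduces the analysis to two properties of a single vertex. Lemma 4 verifies them for the two price rules. We regard each vertex as having an infinite list of samples drawn in advance, so that $p_v(j)$ is defined for all $j\ge m_0$.

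**Lemma 3.** *Let $K\ge1$, and suppose that every vertex satisfies*

$$
E\sup_{j\ge m_0}\Big(\frac{p_v(j)}{\mu_v}-1\Big)_+\le a,
\qquad
\sum_{j\ge m_0}E\Big(\frac{\mu_v}{p_v(j)}-K\Big)_+\le d. \tag{10}
$$

*If Step 3 uses the probabilities $p_v/p(S_t)$, then*

$$
E\big(\mu(S)-\alpha\,\mathrm{OPT}\big)_+\le\alpha\,\mathrm{OPT}\Big[a+(1+a)\Big(K-1+\frac{nd}T\Big)\Big].
$$

**Proof.** Put $P_v=\max\{\mu_v,\sup_jp_v(j)\}$ and $Q=\alpha\sum_{v\in S^*}P_v$. Let $Q_v$ be obtained from $Q$ by replacing $P_v$, if it occurs, with $\mu_v$. Then $Q_v$ is independent of the list of $v$, and

$$
EQ_v\le EQ\le\alpha(1+a)\,\mathrm{OPT}. \tag{11}
$$

At every stage the current prices satisfy $p(S_t)\le\alpha p(S^*)$. Hence

$$
p(S_t)\le Q,\qquad\text{and}\qquad p(S_t)\le Q_v\ \text{ whenever }p_v\le\mu_v. \tag{12}
$$

Let $D_t=\sum_{v\in S_t}(\mu_v-p_v)_+$. Since $\mu(S_t)\le p(S_t)+D_t$ and $Q\ge\alpha\,\mathrm{OPT}$,

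$$
\big(\mu(S_t)-\alpha\,\mathrm{OPT}\big)_+\le Q-\alpha\,\mathrm{OPT}+D_t. \tag{13}
$$

Let $I$ be the vertex chosen at stage $t$, and let $p_I$ be its price before the update. The choice probabilities and (12) give

$$
ED_t=E\Big[p(S_t)\Big(\frac{\mu_I}{p_I}-1\Big)_+\Big]
\le(K-1)EQ+E\Big[Q_I\Big(\frac{\mu_I}{p_I}-K\Big)_+\Big].
$$

A vertex $v$ is chosen at most once while it has exactly $j$ samples. The last terms therefore sum, over all stages, to at most

$$
\sum_v\sum_{j\ge m_0}E\Big[Q_v\Big(\frac{\mu_v}{p_v(j)}-K\Big)_+\Big]\le nd\,\alpha(1+a)\,\mathrm{OPT},
$$

by independence, (10) and (11). Averaging (13) over $t$ finishes the proof. □

**Lemma 4.** *(i) For the mean rule, the first bound in (10) holds with $a=2\sqrt{2\kappa}$. If $m_0=2$ and $K\ge2e\kappa$, the second holds with $d=2e^2\kappa^2/K$.*

*(ii) For the median rule with $m_0=3$ and $K=1+5/\sqrt r$, (10) holds with $a=O(r^{-1/2})$ and $d=O(r^{1/2})$.*

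**Proof.** Normalize the mean to 1.

(i) Sample averages form a backward martingale. Doob's $L^2$ inequality gives $E\sup_j|\xi_j-1|\le2\sqrt{2\kappa}$. By (5),

$$
\sum_{j\ge2}E(1/\xi_j-K)_+\le\int_K^\infty\sum_{j\ge2}(e\kappa/y)^j\,dy\le\int_K^\infty2(e\kappa/y)^2dy=\frac{2e^2\kappa^2}K.
$$

(ii) Put $\varepsilon=r^{-1/2}$. All sums over $\ell$ run over powers of two.

If the median deviates from 1 by more than $u$, then so do at least two group averages. Chebyshev's inequality gives $\Pr[|M_\ell-1|>u]\le12\kappa^2/(\ell^2u^4)$. Integrating, and then taking $u=\ell^{-1/2}$, we obtain

$$
E(|M_\ell-1|-u)_+\le\frac{4\kappa^2}{\ell^2u^3},\qquad E|M_\ell-1|=O(\ell^{-1/2}). \tag{14}
$$

The price $p$ at level $\ell$ satisfies $(p-1)_+\le(|M_\ell-1|-\beta_\ell)_+$. Bounding the supremum by the sum over levels, we may take

$$
a=\sum_{\ell\le r}4\kappa^2\ell^{1/4}r^{-3/4}+\sum_{\ell>r}O(\ell^{-1/2})=O(\varepsilon).
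$$

For the second bound, put $R_\ell=(1/M_\ell-2)_+$. Then

$$
ER_\ell\le\int_2^\infty3\Pr[\xi_\ell\le1/y]^2\,dy=O(\ell^{-2}). \tag{15}
$$

Indeed, by (6) the probability is at most $e^{-\ell/(16\kappa)}$ for $2\le y\le e^2\kappa$. By (5) it is at most $(e\kappa/y)e^{1-\ell}$ for larger $y$.

For every $x>0$ we have $1/x-1\le2|x-1|+(1/x-2)_+$. Hence

$$
1/p-1\le\beta_\ell+(1+\beta_\ell)\big(2|M_\ell-1|+R_\ell\big). \tag{16}
$$

If $\ell\le r$, then $\ell^{-1/2}\le\beta_\ell$, and (14)–(16) give $E(1/p-K)_+=O(\beta_\ell)$.

If $\ell>r$, then $\beta_\ell\le\varepsilon\le1$, and (16) gives

$$
(1/p-K)_+\le4(|M_\ell-1|-\varepsilon)_++2R_\ell .
$$

This has expectation $O(\ell^{-2}r^{3/2})$. Each level is used for $3\ell$ values of $j$, so we may take

$$
d=\sum_{\ell\le r}O(r^{1/4}\ell^{1/4})+\sum_{\ell>r}O(r^{3/2}/\ell)=O(\sqrt r).\qquad\square
$$

**Proof of Theorem 3.** For (c), use the median rule with $m_0=3$ and $T=(r-3)n\ge rn/4$. For (b), use the mean rule with $m_0=2$, $T=k$ and $K=2e\kappa\sqrt{n/k}$. Both claims follow from Lemmas 3 and 4.

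For (a), use the mean rule with $m_0=1$, $T=k$ and the probabilities (4). Put $K=2e\kappa$. Relations (11) and (12) still hold, and $E\mu(S_t)=E[\mu_I/q_I]$.

Suppose that $I=v$ has $j$ samples. If $\mu_v/p_v\le K$, then $\mu_v/q_v\le2KQ$. Otherwise $p_v\le p(S_t)\le Q_v$ by (12). Using also $q_v\ge1/(2n)$, we obtain in all cases $\mu_v/q_v\le2KQ+2Z_{v,j}$, where

$$
Z_{v,1}=\mu_v\min\Big(\frac{Q_v}{p_v(1)},n\Big)\mathbf 1\{p_v(1)\le Q_v\},
\qquad
Z_{v,j}=Q_v\Big(\frac{\mu_v}{p_v(j)}-K\Big)_+\quad(j\ge2).
$$

Lemma 4(i) gives $\sum_{j\ge2}EZ_{v,j}\le e\kappa\,EQ_v$. The lower tail bound gives

$$
E[Z_{v,1}\mid Q_v]\le\mu_v\int_0^n\frac{\kappa Q_v}{\mu_v\max(1,y)}\,dy=\kappa Q_v(1+\ln n).
$$

Each pair $(v,j)$ occurs at most once. Summing over the stages, dividing by $k$ and using (11) proves (a). □

**Corollary 1.** *For $\kappa$-regular weights with $\kappa$ known, $0<\varepsilon\le1$ and $0<\delta\le1/2$, a total of $O(n\varepsilon^{-2}\ln(1/\delta))$ samples suffices to find $S$ with $\mu(S)\le(1+\varepsilon)\alpha\,\mathrm{OPT}$ with probability at least $1-\delta$.*

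**Proof.** By Theorem 3(c) and Markov's inequality, one run with $r=O(\varepsilon^{-2})$ gives $\mu(S)\le(1+\varepsilon/3)\alpha\,\mathrm{OPT}$ with probability at least $1/2$. Make $R=\lceil\log_2(2/\delta)\rceil$ independent runs.

Now draw $O(\varepsilon^{-2}\ln(R/\delta))$ fresh samples of every vertex. The total weight of any set $S$ has variance at most $2\kappa\mu(S)^2$. A median of group averages therefore estimates all $R$ candidates within relative error $\varepsilon/6$, except with probability $\delta/2$. Output the candidate with the least estimate. The claim follows from $(1+\varepsilon/3)(1+\varepsilon/6)/(1-\varepsilon/6)\le1+\varepsilon$. □

With [21], Theorem 3 gives a polynomial-time $(2+\varepsilon)H(\Delta)$-approximation for the stochastic MCDS with regular weights, from $O(n/\varepsilon^2)$ samples. With [22], the same number of samples gives ratio $1+\varepsilon$ on unit disk graphs, in polynomial time for fixed $\varepsilon$.

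## 5. Lower bounds, and comparison of the sampling methods

All bounds in this section use exponential weights. They apply to randomized algorithms with unlimited running time.

**Theorem 4.** *For every family $\Omega$ with $b\ge2$:*

*(i) one sample per vertex cannot give ratio below $b$;*

*(ii) $m$ samples per vertex cannot give ratio below $1+\varphi(b,m)/32$;*

*(iii) at most $N$ adaptive samples cannot give ratio below $1+\frac18\sqrt{b/N}$.*

*In addition:*

*(iv) for CDSs of the complete graph, at most $n+k$ adaptive samples cannot give ratio below $n/(4k+4)$.*

**Proof.** Fix a minimal cut $C$ of size $b$, and choose $J\in C$ uniformly. Give $J$ mean 1, the rest of $C$ mean $M>1$, and all other vertices mean $\eta$. By minimality of $C$, the set $(V\setminus C)\cup\{J\}$ is feasible. Thus $\mathrm{OPT}\le1+n\eta$.

Every output contains a vertex of $C$. Call the first such vertex, in a fixed order, the *guess*. Suppose that the guess equals $J$ with probability at most $\pi$, whatever $\eta$ is. Averaging over $J$ and letting $\eta\to0$ shows that the ratio is at least

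$$
1+(1-\pi)(M-1). \tag{17}
$$

Let $P_v$ be the law of the run when $J=v$. Let $P_0$ be its law when all of $C$ has mean $M$. A sample $x$ of $v$ contributes the likelihood ratio $Me^{-x(1-1/M)}$.

(i) The likelihood ratio is decreasing in $x$, so the best guess is the vertex with the least sample. Hence $\pi=M/(M+b-1)$ is valid. Then (17) equals $bM/(M+b-1)$, which tends to $b$ as $M\to\infty$.

(ii) Let $\Lambda_v=dP_v/dP_0$. Direct integration gives $E_0\Lambda_v^2=(M^2/(2M-1))^m$. By the Cauchy–Schwarz inequality, the probability of a correct guess is

$$
\frac1b\sum_{v\in C}E_0\big[\Lambda_v\mathbf 1\{\text{guess}=v\}\big]\le\sqrt{\frac1b\Big(\frac{M^2}{2M-1}\Big)^m}.
$$

Put $h=((b+1)/2)^{1/m}$ and $M=h+\sqrt{h^2-h}$, so that $M^2/(2M-1)=h$. The last bound is then at most $\sqrt{3/4}<7/8$.

We have $h\ge b^{1/(2m)}$ and $h\ge b^{1/m}/2$. If $m>\ln b$, then $M-1\ge\sqrt{h-1}\ge\varphi/\sqrt2$. Otherwise $h\ge\sqrt e$, and $M-1\ge h\sqrt{1-e^{-1/2}}\ge\varphi/4$. In both cases (17) gives the claim.

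(iii) Let $N_v$ be the number of samples of $v$. The chain rule for relative entropy gives

$$
\mathrm{KL}(P_0\|P_v)\le(M-1-\ln M)\,E_0N_v\le\tfrac12(M-1)^2E_0N_v.
$$

By Pinsker's inequality and concavity, we may take $\pi=1/b+\frac12(M-1)\sqrt{N/b}$. Choose $M=1+\frac12\sqrt{b/N}$. Then $\pi\le3/4$, and (17) gives the claim.

(iv) Suppose that, for some means, the algorithm leaves a vertex $v$ unsampled with positive probability. Its behavior on this event does not depend on $\mu_v$. If it then includes $v$ with positive probability, let $\mu_v\to\infty$. Otherwise let $\mu_v\to0$. In either case the ratio is unbounded.

We may therefore assume that every vertex is sampled almost surely, so at most $k$ vertices are sampled more than once. Let $F_v$ be the event that $v$ is chosen for a second sample or is the guess. This event is decided before a second sample of $v$ is seen. Since one sample has likelihood ratio at most $M$, we get $P_v(F_v)\le MP_0(F_v)$.

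Also $\sum_vP_0(F_v)\le k+1$, so $\pi=M(k+1)/n$ is valid. Take $M=n/(2k+2)$ in (17). If this value is at most 1, the claim is trivial. □

Theorems 1 and 4(i) show that the best one-sample ratio for NBUE weights is exactly $b$. When $g=1$, Theorems 2 and 4(ii) show that the best $m$-sample ratio is $1+\Theta(\varphi)$.

One might expect the factor $g$ to disappear when running time is unlimited. The next theorem shows that it does not.

**Theorem 5.** *For all integers $s\ge3$ and $m\ge1$, there is a graph with $b\le2s-1$ on which every MCDS algorithm taking $m$ samples per vertex has ratio at least $s/16$. In particular, the ratio is at least $b/32\ge g/32$.*

The proof uses the following consequence of Frankl's shifting method [15]; see also [10]. Suppose that any $s$ members of a family $\mathcal A$ of subsets of $\{1,\dots,L\}$, not necessarily distinct, have at least $t$ common elements. Then there is a size-preserving injection from $\mathcal A$ into the family of sets $A$ satisfying

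$$
|A\cap\{1,\dots,t+sj\}|\ge t+(s-1)j\quad\text{for some integer }j\ge0. \tag{18}
$$

**Lemma 5.** *Let $q=2/s$ and $w(A)=(1-q)^{|A|}q^{L-|A|}$. If $\mathcal A$ has the above property with $t=s$, then $\sum_{A\in\mathcal A}w(A)\le1/2$.*

**Proof.** Draw $A$ from the probability distribution $w$. Consider the walk that starts at zero and, at step $i$, moves by $+1$ if $i\in A$ and by $-(s-1)$ otherwise. If (18) holds, the walk reaches height $s$.

For $\lambda=1+1/s$, Bernoulli's inequality gives

$$
(1-q)\lambda+q\lambda^{-(s-1)}\le1-\frac1s-\frac2{s^2}+\frac2{2s-1}\le1.
$$

Thus $\lambda^{\text{height}}$ is a nonnegative supermartingale. The walk reaches height $s$ with probability at most $\lambda^{-s}\le1/2$. The injection preserves $w$, so the lemma follows. □

**Proof of Theorem 5.** Take an integer $L\ge2q^{-m}$. Form a clique with vertices $y_1,\dots,y_L$ and a vertex $u_A$ for every $A\subseteq\{1,\dots,L\}$. For each tuple $(A_1,\dots,A_s)$ with $|\bigcap_iA_i|<s$, add a vertex whose neighborhood is exactly

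$$
\{u_{A_1},\dots,u_{A_s}\}\cup\Big\{y_j:j\in\bigcap_iA_i\Big\}. \tag{19}
$$

Each set (19) is a vertex cut, and any set meeting all of them is a CDS. The minimal cuts are therefore among the sets (19), so $b\le2s-1$.

Choose $J\in\{1,\dots,L\}$ uniformly. Give $u_A$ mean $w(A)$, give $y_J$ mean $q$, and give every other vertex mean 1. The set $\{y_J\}\cup\{u_A:J\notin A\}$ meets every set (19). Hence $\mathrm{OPT}\le2q$.

If a CDS $S$ contains no $y_j$, then $\{A:u_A\notin S\}$ satisfies the hypothesis of Lemma 5, and $\mu(S)\ge1/2$. If $S$ contains some $y_j$ with $j\ne J$, then $\mu(S)\ge1$. So $\mu(S)\ge1/2$ unless $y_J$ is the only one of $y_1,\dots,y_L$ in $S$.

Compare with the law under which every $y_j$ has mean 1. The $m$ samples of $y_J$ have likelihood ratio at most $q^{-m}$. The $L$ events "$y_j$ is the only one in $S$" are disjoint. Averaged over $J$, the exceptional event therefore has probability at most $q^{-m}/L\le1/2$.

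For some $J$ we thus have $E\mu(S)\ge1/4$, and the ratio is at least $1/(8q)=s/16$. □

Table 1 collects the results. With equal sampling, ratio $1+\varepsilon$ for small $\varepsilon$ requires $\Omega(\varepsilon^{-2}\ln b)$ samples per vertex on every graph. On the graphs of Theorem 5, no number of samples bounded in terms of $b$ and $\varepsilon$ suffices. Algorithm 3 with an exact solver needs only $O(\varepsilon^{-2})$ samples per vertex on average, on every graph.

**Table 1.** Expected ratios for $\kappa$-regular weights, with $1\le k\le n$ and $r\ge4$.

| Sampling | Ratio attained | Lower bound |
|---|---|---|
| One per vertex | $\kappa b$ | $b$ on every graph |
| $m$ per vertex | $g(1+O(\varphi))$ | $1+\varphi/32$ on every graph; $b/32$ on some graphs |
| $n+k$, adaptive | $O(\alpha(n/k)\ln n)$ | $n/(4k+4)$ on complete graphs |
| $2n+k$, adaptive | $O(\alpha\sqrt{n/k})$ | no matching bound for $k=o(n)$ |
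| $rn$, adaptive | $\alpha(1+O(r^{-1/2}))$ | $1+1/(8\sqrt r)$ on complete graphs |

## 6. Conclusion

This paper related the sampling rate of the stochastic MCDS problem to the quality of the resulting backbone, for independent samples of regular weights. With one sample per vertex and NBUE weights, the best ratio equals the size of the largest minimal cut. With more samples per vertex, the same parameter determines the ratio up to the integrality gap and a constant. That gap can obstruct even a computationally unlimited algorithm. Adaptive sampling needs only a constant number of samples per vertex on average to come within any fixed factor $1+\varepsilon$ of the guarantee for known weights.

Two questions remain open. The first is whether the factor $\ln n$ in Theorem 3(a) is necessary. The second is to determine the best $m$-sample ratio, up to a constant, for each individual family with a large integrality gap.

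## Appendix A. Bounds for sample averages

Normalize $\mu=1$.

*Proof of (5).* For $\lambda>0$,

$$
Ee^{-\lambda W}=\int_0^\infty\lambda e^{-\lambda x}\Pr[W\le x]\,dx\le\kappa/\lambda.
$$

Markov's inequality gives $\Pr[\xi_m\le t]\le(e^{\lambda t}\kappa/\lambda)^m$. For $t>0$, take $\lambda=1/t$. The case $t=0$ holds because $W>0$ almost surely.

*Proof of (6).* Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Ee^{-\lambda W}\le e^{-\lambda+\kappa\lambda^2}$. Hence $\Pr[\xi_m\le1-u]\le e^{m(\kappa\lambda^2-\lambda u)}$. Take $\lambda=u/(2\kappa)$.

*Proof of (7).* We have $\min(x,\kappa)\ge x-x^2/(4\kappa)$ and $E\xi_m^2\le2\kappa$. Therefore $E\min(\xi_m,\kappa)\ge1/2$. It remains to use $\min(x,t)\ge\min(t,1)\min(x,\kappa)/\kappa$. □
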